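# The exact cost of projections in adversarial online kernel regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study PKAWV, the forecaster of Jézéquel, Gaillard and Rudi that performs online kernel regression inside an $m$-dimensional subspace of an RKHS. For every continuous kernel of infinite rank on a compact space, we determine the best regret over all label-independent choices of subspaces, up to universal constant factors in the regret and in $m$. Let $R_n^\star$ be the optimal regret over $n$ rounds without projection.

1) If the subspace is fixed before seeing any data, the best regret is of order $R_n^\star+nw_m$, where $w_m$ is the Kolmogorov width of the unit ball in the uniform norm.

2) If the subspace may depend on the inputs, the width is replaced by the scale at which about $m$ points can be shattered. This holds whether the inputs are revealed sequentially or known beforehand, which settles the question of a gap between these two settings. For Nyström dictionaries, the factor $m$ in the known approximation term can be replaced by $\log^2 m$, and this order is exact.

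A gap does exist between fixed and data-adaptive subspaces. Under the capacity condition in metric dimension $D$, its worst-case size is $\sqrt{\min(m,D)}$ up to a logarithm. For Matérn kernels it disappears. For the Gaussian kernel, the Taylor basis is optimal, including the leading constant in the number of features.

## 1 Introduction

Kernel methods are usually scaled to long data streams by restricting them to a subspace of small dimension. This subspace can be designed in advance, grown as the inputs arrive, or computed from all the inputs when these are available. In this paper we determine what each option can achieve on adversarial data.

At each round $t=1,\dots,n$, a learner observes $x_t\in\mathcal X$, predicts $\hat y_t\in\mathbb R$, and then observes $y_t\in[-1,1]$. The data are arbitrary. The regret against a function $f$ of a reproducing kernel Hilbert space (RKHS) $\mathcal H$ is
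$$
R_n(f)=\sum_{t=1}^n(y_t-\hat y_t)^2-\sum_{t=1}^n\big(y_t-f(x_t)\big)^2 .
$$

**Previous work.** The forecaster of Vovk [2] and Azoury and Warmuth [3] (AWV) was extended to kernels in [4]. Jézéquel, Gaillard and Rudi [1] introduced its projected version, PKAWV. They studied fixed Taylor subspaces for the Gaussian kernel, and Nyström subspaces built by the KORS sampler of [5] for general kernels. Under the capacity condition with exponent $\gamma\in(0,1)$, their bounds for a dictionary of size $m$ are, up to logarithms,
$$
n^{\frac{\gamma}{1+\gamma}}+nm^{\frac12-\frac1{2\gamma}}\quad\text{(sequential inputs)},\qquad
n^{\frac{\gamma}{1+\gamma}}+nm^{-\frac1{2\gamma}}\quad\text{(inputs known beforehand)}. \tag{1}
$$
The first bound reaches the optimal rate with $m=o(n)$ only if $\gamma<\sqrt2-1$. The authors asked whether the factor $\sqrt m$ between the two settings is real or comes from their analysis.

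Li and Liao [6] avoid storing all past examples, at the price of a larger dictionary, of size $n^{\gamma(5+\gamma)/(1+\gamma)}$. Rokhlin and Karapetyants [7] give upper bounds for fixed subspaces in terms of the power function. Minimax lower bounds such as those of [8, 9] do not involve the dimension of the subspace. We know of no earlier lower bound on the cost of the projection in PKAWV.

In approximation theory, Steinwart [10] showed that the power function can exceed the Kolmogorov width by a factor $\sqrt m$. Recent work relates the power function to eigenvalues and to optimal designs [11, 12]. These papers do not consider regret. The techniques we borrow are credited where they are used.

**Contributions and outline of the paper.** Section 2 defines the width $w_m$ and the shattering scale $\varepsilon_m$. Section 3.1 characterizes the regret of the best fixed subspace.

Section 3.2 treats data-adaptive subspaces. It shows, kernel by kernel, that a deterministic sequential rule of dimension $6m$ is within a universal constant of every rule of dimension $m$ that knows all the inputs. Section 3.3 shows that the Nyström algorithm of [1] already has this property up to logarithms.

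Section 4 derives explicit rates, which are summarized in Table 1. The first bound of (1), with its threshold $\sqrt2-1$, turns out to be the exact worst-case rate of *fixed* subspaces.

| Kernel | Fixed | Sequential | Beforehand |
|---|---|---|---|
| Any | $nw_m$ | $n\varepsilon_{\Theta(m)}$ | $n\varepsilon_{\Theta(m)}$ |
| Worst case with capacity $\gamma$ | $nm^{\frac12-\frac1{2\gamma}}$ | $nm^{-\frac1{2\gamma}}$ | $nm^{-\frac1{2\gamma}}$ |
| Matérn with capacity $\gamma$ | $nm^{-\frac1{2\gamma}}$ | $nm^{-\frac1{2\gamma}}$ | $nm^{-\frac1{2\gamma}}$ |

*Table 1: The best regret of PKAWV in dimension $m\le n/4$ is of order $R_n^\star$ plus the displayed term. Every entry is both an upper and a lower bound, with no hidden logarithm.*

**Notations.** We write $\|\cdot\|$ for Euclidean, RKHS and operator norms, and $\|\cdot\|_\infty$ for the uniform norm on $\mathcal X$. We set $a\vee b=\max(a,b)$, $a\wedge b=\min(a,b)$ and $\operatorname{sign}(0)=1$. The letters $c,C$ denote positive universal constants. The symbols $\lesssim,\gtrsim,\asymp$ hide constants independent of $n$ and $m$, but never logarithms. We assume $n\ge2$.

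## 2 Background

**Kernels.** Let $k$ be a continuous positive definite kernel on a compact metric space $\mathcal X$, with $\max_x k(x,x)=1$ and an infinite-dimensional RKHS $\mathcal H$. Let $\phi(x)=k(x,\cdot)$ and $C_t=\sum_{s\le t}\phi(x_s)\otimes\phi(x_s)$. The kernel matrix of the inputs is $K_{nn}$, and their effective dimension is $d_{\rm eff}(\lambda)=\operatorname{Tr}\big(K_{nn}(K_{nn}+\lambda I)^{-1}\big)$.

**PKAWV.** Given $\lambda>0$ and subspaces $\tilde{\mathcal H}_1\subset\dots\subset\tilde{\mathcal H}_n\subset\mathcal H$, PKAWV predicts $\hat y_t=\hat f_t(x_t)$, where
$$
\hat f_t=\operatorname*{argmin}_{f\in\tilde{\mathcal H}_t}\Big\{\sum_{s<t}\big(y_s-f(x_s)\big)^2+\lambda\|f\|^2+f(x_t)^2\Big\}.
$$
We denote by $P_t$ the orthogonal projection onto $\tilde{\mathcal H}_t$. The choice $\tilde{\mathcal H}_t=\mathcal H$ gives Kernel-AWV.

A *rule of dimension $m$* deterministically selects $\lambda$ and the subspaces, with $\dim\tilde{\mathcal H}_n\le m$. It knows $k$ and $n$. Like the rules of [1], it does not look at the labels. We distinguish three kinds of rules.

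- **Fixed:** $\lambda$ and a single subspace are chosen independently of the data.
- **Sequential:** $\lambda$ is chosen in advance, and $\tilde{\mathcal H}_t$ depends on $x_1,\dots,x_t$.
- **Beforehand:** $\lambda$ and all the subspaces depend on $x_1,\dots,x_n$.

The *worst-case regret* of a forecaster is the supremum of $R_n(f)$ over all data sequences and all $\|f\|\le1$. Its infima over the three kinds of rules are denoted by
$$
\mathcal R^{\rm fix}_{n,m}\ \ge\ \mathcal R^{\rm seq}_{n,m}\ \ge\ \mathcal R^{\rm bef}_{n,m}.
$$

**Optimal regret without projection.** Define
$$
\Gamma_n(\lambda)=\max_{x_1,\dots,x_n}\log\det(I+K_{nn}/\lambda),\qquad R_n^\star=\min_{\lambda\ge1}\{\lambda+\Gamma_n(\lambda)\}.
$$
Well-tuned Kernel-AWV has worst-case regret at most $R^\star_n$ [4, 1]. We need the following converse. We claim no novelty for it, but include a proof with a universal constant.

**Proposition 1.** *Every deterministic forecaster, even one that knows the inputs beforehand, has worst-case regret at least $R_n^\star/11$.*

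**Two measures of size.** The *Kolmogorov width* of the unit ball is
$$
w_m=\inf_{V\subset\mathcal H,\ \dim V\le m}\ \sup_{\|f\|\le1}\ \inf_{g\in V}\|f-g\|_\infty .
$$
The *shattering scale* $\varepsilon_m$ is the largest $\varepsilon$ for which some points $u_1,\dots,u_m\in\mathcal X$ satisfy
$$
[-\varepsilon,\varepsilon]^m\subset\big\{(f(u_1),\dots,f(u_m)):\|f\|\le1\big\}.
$$
We then say that these points are shattered at scale $\varepsilon$. Both sequences are non-increasing and take values in $(0,1]$. The next two statements relate them.

**Lemma 2.** *For every $m\ge1$ there is a subspace $\mathcal H_0$ of dimension less than $2m$ whose projection $P_0$ satisfies $\|(I-P_0)\phi(x)\|^2\le4m\varepsilon_m^2$ for all $x$. Consequently, for all inputs and all $\lambda>0$,*
$$
d_{\rm eff}(\lambda)\le 2m+4mn\varepsilon_m^2/\lambda. \tag{2}
$$

We say that $k$ has *metric dimension* at most $D\in[1,\infty]$ if, for every $\eta\in(0,1]$, the set $\phi(\mathcal X)$ is covered by $(9/\eta)^D$ balls of radius $\eta$. For example, if $\mathcal X$ lies in the unit ball of $\mathbb R^d$ and $\phi$ is Hölder with given exponent and constant, then $D=O(d)$.

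**Proposition 3.** *If $k$ has metric dimension at most $D$, then*
$$
\varepsilon_{m+1}\le w_m\qquad\text{and}\qquad w_{3m}\le C\varepsilon_m\sqrt{m\wedge D\log(9/\varepsilon_m)}.
$$

## 3 Optimal projections for online kernel regression

### 3.1 Subspaces fixed in advance

**Theorem 4.** *For every $m\le n$,*
$$
\frac{R_n^\star}{11}\vee\frac{nw_m}{60}\ \le\ \mathcal R^{\rm fix}_{n,m}\ \le\ 3R_n^\star+9nw_m .
$$
*The lower bound also holds for $m>n$.*

The analyses of [1, 7] compare $f$ with its orthogonal projection. The width instead uses the best uniform approximant, which can be much more accurate but may have a very large RKHS norm. The difficulty in the upper bound is to compete with these approximants at a cost of order $R_n^\star$, even when $m$ is much larger than $R_n^\star$.

We do this in two steps. A minimax argument first provides a suitable quadratic penalty. A perturbation of the subspace, arbitrarily small in uniform norm, then turns this penalty into a multiple of the squared RKHS norm.

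### 3.2 Data-adaptive subspaces

**Sequentially revealed inputs.** For a closed subspace $G$, define a positive operator $T_{t,G}$ of finite rank on $G^\perp$ by
$$
\langle h,T_{t,G}h\rangle=\min_{g\in G}\Big\{\sum_{s\le t}(g+h)(x_s)^2+\lambda\|g\|^2\Big\}.
$$
This form measures how poorly $G$ imitates $h$ on the past inputs. Given $m\le n$ and $\lambda\ge1$, consider the following rule.

> Set $\mu=4n\varepsilon_m^2$, and let $\tilde{\mathcal H}_1$ be the subspace $\mathcal H_0$ of Lemma 2. After round $t<n$, obtain $\tilde{\mathcal H}_{t+1}$ by adding to $\tilde{\mathcal H}_t$ all eigenvectors of $T_{t,\tilde{\mathcal H}_t}$ with eigenvalue larger than $\mu$.

Adding leading eigenvectors is an idea from online PCA [15]. We apply it to a Schur complement, which decouples the added directions from the remaining ones. The costs of the successive enlargements then telescope.

**Theorem 5.** *This rule has dimension at most $3m$. For all data and all $f\in\mathcal H$,*
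$$
R_n(f)\le\lambda\|f\|^2+\log\det(I+K_{nn}/\lambda)+\frac{20n^2\varepsilon_m^2}{\lambda}.
$$
*In particular, $\mathcal R^{\rm seq}_{n,3m}\le R_n^\star+9n\varepsilon_m$.*

The rule uses all past inputs. It optimizes the dimension, and we make no claim about its running time.

**Beforehand known inputs.** The matching lower bound holds for arbitrary subspaces, whether or not they are spanned by kernel sections, and for every $\lambda$.

**Theorem 6.** *For all integers $m<M\le n/2$,*
$$
\mathcal R^{\rm bef}_{n,m}\ \ge\ \frac1{72}\Big(1-\frac mM\Big)^2n\,\varepsilon_M .
$$

Take $M=2m$ and combine this with Proposition 1 and Theorem 5. We obtain the answer to the question of [1].

**Corollary 7.** *For every kernel and every $m\le n/4$,*
$$
\mathcal R^{\rm seq}_{n,6m}\ \le\ R_n^\star+9n\varepsilon_{2m}\ \le\ C\,\mathcal R^{\rm bef}_{n,m}.
$$

The hard inputs in Theorem 6 do not depend on the rule. The bound therefore applies to every realization of a randomized rule, with worst-case labels. It does not cover label-dependent subspaces, or the expected regret of a randomized rule on labels fixed in advance.

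### 3.3 Nyström projection

We now turn to the algorithm of [1], in which $\tilde{\mathcal H}_t$ is spanned by the sections $\phi(x)$ of a growing dictionary of inputs. We use the guarantee of KORS in the form given in [1, Prop. 5]. For a given input sequence and a parameter $\mu$, with probability at least $1-\delta$, the dictionary has at most $9d_{\rm eff}(\mu)\log^2(2n/\delta)$ points and
$$
\|(I-P_t)C_t^{1/2}\|^2\le\mu\qquad\text{for all }t\le n. \tag{3}
$$
From (3), [1, Thm. 6] derives the approximation term $2(m+1)n\mu/\lambda$ for a dictionary of size $m$. The next result gives the correct order.

**Theorem 8.** *Let $\ell=\lfloor\log_2(m+1)\rfloor+1$, $\mu>0$ and $\lambda\ge8\ell^2\mu$.*

*(i) For all nested subspaces of dimension at most $m$ satisfying (3), all labels and all $f\in\mathcal H$,*
$$
R_n(f)\le\lambda\|f\|^2+\log\det(I+K_{nn}/\lambda)+4\ell^2\,\frac{n\mu}\lambda .
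$$
*This also holds when $\mathcal H$ is finite-dimensional.*

*(ii) Let $m\ge2$, and let $n$ be a large enough multiple of $m$. For the linear kernel on the unit ball of $\mathbb R^m$, there are data, nested dictionaries of at most $m$ inputs satisfying (3), and a function $f$ such that*
$$
R_n(f)\ge\lambda\|f\|^2+\log\det(I+K_{nn}/\lambda)+c\,\ell^2\,\frac{n\mu}\lambda .
$$

The proof of (i) adapts the dyadic argument of Rademacher and Menshov. Part (ii) uses the Hilbert matrix, as in the classical study of triangular truncation [17].

**Corollary 9.** *Let $\varepsilon=\varepsilon_m\vee n^{-1}$ and run KORS with $\mu=4n\varepsilon^2$. There is a choice of $\lambda$ such that, for each input sequence, the following holds with probability at least $1-\delta$. The dictionary has at most $Cm\log^2(2n/\delta)$ points, and $R_n(f)\le R_n^\star+Cn\varepsilon\log n$ for all labels and all $\|f\|\le1$.*

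By Theorem 6 and Proposition 1, KORS is thus optimal up to logarithms for every kernel, even among rules that know the inputs.

## 4 Explicit rates

**Under the capacity condition.** Let $\gamma\in(0,1)$. We say that $k$ has *capacity* $\gamma$ with constant $c_0$ if $d_{\rm eff}(\lambda)\le c_0(n/\lambda)^\gamma$ for input sequences of every length $n\geq 1$ and all $\lambda>0$.

**Corollary 10.** *Let $m\le n/4$. If $k$ has capacity $\gamma$ and metric dimension at most $D$, then*
$$
\mathcal R^{\rm seq}_{n,m}\lesssim n^{\frac\gamma{1+\gamma}}+nm^{-\frac1{2\gamma}},\qquad
\mathcal R^{\rm fix}_{n,m}\lesssim n^{\frac\gamma{1+\gamma}}+nm^{-\frac1{2\gamma}}\sqrt{m\wedge D\log(2m)} .
$$
*Conversely, let $D\ge1\vee\frac{4\gamma}{1-\gamma}$ be a power of two or $\infty$. There is one kernel, with capacity $\gamma$, constant $c_0=3$ and metric dimension at most $D$, such that for all $n$ and all $m\le n/4$,*
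$$
\mathcal R^{\rm bef}_{n,m}\gtrsim n^{\frac\gamma{1+\gamma}}+nm^{-\frac1{2\gamma}},\qquad
\mathcal R^{\rm fix}_{n,m}\gtrsim n^{\frac\gamma{1+\gamma}}+nm^{-\frac1{2\gamma}}\sqrt{m\wedge D} .
$$
*The hidden constants depend only on $\gamma$ and $c_0$.*

Hence dimension of order $n^{2\gamma/(1+\gamma)}=o(n)$ suffices for sequential rules to reach the optimal rate, for every $\gamma<1$. In the worst case it is also necessary.

Fixed subspaces need dimension of order $n^{2\gamma/(1-\gamma^2)}$ in the worst case. For $\gamma>\sqrt2-1$, this exceeds the number of observations. On low-dimensional domains, however, fixed subspaces lose very little.

**Matérn kernels.** Here fixed subspaces lose only a constant factor.

**Corollary 11.** *Suppose that $\mathcal H$ is the Sobolev space $H^\beta([0,1]^d)$ with an equivalent norm, where $\beta>d/2$. Let $\gamma=d/(2\beta)$. For $m\le n/4$,*
$$
\mathcal R^{\rm fix}_{n,m}\asymp\mathcal R^{\rm seq}_{n,m}\asymp\mathcal R^{\rm bef}_{n,m}\asymp n^{\frac\gamma{1+\gamma}}+nm^{-\frac1{2\gamma}} .
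$$

The fixed subspaces come from Kashin's theorem [13, 14] and are not explicit. Bounds based on the power function cannot give this rate, because $\sup_x\|(I-P)\phi(x)\|\gtrsim m^{1/2-1/(2\gamma)}$ for every projection $P$ of rank $m$ [10].

**Gaussian kernel.** Let $k(x,x')=e^{-\|x-x'\|^2/(2\sigma^2)}$ on the centered ball of radius $r$ in $\mathbb R^d$, with $d,r,\sigma$ fixed. Here $R_n^\star$ is polylogarithmic in $n$ [1]. The Taylor subspace of degree $p$ is spanned by the functions $x^\alpha e^{-\|x\|^2/(2\sigma^2)}$ with $|\alpha|\le p$.

**Corollary 12.** *Let $a>0$ and $m\sim\frac1{d!}\big(\frac{a\log n}{\log\log n}\big)^d$.*

*If $a>2$, a Taylor subspace of dimension at most $m$ achieves worst-case regret at most $R_n^\star+o(1)$.*

*If $a<2$, each of $\mathcal R^{\rm fix}_{n,m}$, $\mathcal R^{\rm seq}_{n,m}$ and $\mathcal R^{\rm bef}_{n,m}$ equals $n^{1-a/2+o(1)}$, and a Taylor subspace attains this rate.*

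The degree $2\log n$ used in [1] can thus be lowered to $(2+o(1))\log n/\log\log n$, which follows easily from the known remainder estimate. The new part is the converse. Removing any fixed fraction of these features makes the regret polynomial, whatever subspace is used and even if the inputs are known.

---

# Supplementary material

Appendix A collects identities used throughout. Appendices B to F contain the proofs of Sections 2, 3.1, 3.2, 3.3 and 4, in this order.

## A Notations and relevant equations

The facts of this appendix are standard [3, 19, 1], and hold in finite-dimensional feature spaces as well. Put $\phi_t=\phi(x_t)$, $A_t=C_t+\lambda I$, $\|h\|^2_{A_t}=\langle h,A_th\rangle$ and
$$
L_t(f)=\sum_{s\le t}(y_s-f(x_s))^2+\lambda\|f\|^2 .
$$
For $r\in\mathbb R^n$, write $S^*r=\sum_s r_s\phi_s$.

**Enlarging a subspace.** Let $G\subset G'$ be closed subspaces with projections $P,P'$. Let $g$ minimize $L_t$ on $G$, and define its residual vector by $r_s=(y_s-g(x_s))\mathbf 1_{s\le t}$. Then $\|r\|^2\le L_t(g)\le n$.

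By optimality, $S^*r-\lambda g$ is orthogonal to $G$, so it equals $(I-P)S^*r$. Therefore
$$
L_t(g+h)=L_t(g)-2\langle(I-P)S^*r,h\rangle+\|h\|^2_{A_t}.
$$
This gives
$$
L_t(f)-L_t(g)=\|f-g\|_{A_t}^2\quad(f\in G),\qquad \min_GL_t-\min_{G'}L_t\le\frac{\|(P'-P)S^*r\|^2}\lambda. \tag{4}
$$

**The loss of PKAWV.** Let $z_t$ be the value at $x_t$ of the minimizer of $L_{t-1}$ on $\tilde{\mathcal H}_t$. Let
$$
q_t=\langle P_t\phi_t,(P_tC_{t-1}P_t+\lambda I)^{-1}P_t\phi_t\rangle=\max_{f\in\tilde{\mathcal H}_t}\{2f(x_t)-\|f\|^2_{A_{t-1}}\}.
$$
The Sherman–Morrison formula yields
$$
\hat y_t=\Big\langle(P_tC_tP_t+\lambda I)^{-1}P_t\phi_t,\ \sum_{s<t}y_sP_t\phi_s\Big\rangle=\frac{z_t}{1+q_t}, \tag{5}
$$
$$
\min_{\tilde{\mathcal H}_t}L_t-\min_{\tilde{\mathcal H}_t}L_{t-1}=\frac{(y_t-z_t)^2}{1+q_t}=(y_t-\hat y_t)^2-\frac{q_ty_t^2}{1+q_t}+q_t\hat y_t^2 . \tag{6}
$$
Following [1], set $\tilde{\mathcal H}_{n+1}=\mathcal H$ and
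$$
\Omega_t=\min_{\tilde{\mathcal H}_t}L_t-\min_{\tilde{\mathcal H}_{t+1}}L_t\ \ge0 .
$$
Summing (6) gives
$$
\sum_{t=1}^n(y_t-\hat y_t)^2=\min_{\mathcal H}L_n+\sum_{t=1}^n\Omega_t+\sum_{t=1}^n\Big(\frac{q_ty_t^2}{1+q_t}-q_t\hat y_t^2\Big). \tag{7}
$$
We have $q_t\le\bar q_t:=\langle\phi_t,A_{t-1}^{-1}\phi_t\rangle$ and $\sum_t\log(1+\bar q_t)=\log\det(I+K_{nn}/\lambda)$. Hence
$$
R_n(f)\le\lambda\|f\|^2+\log\det(I+K_{nn}/\lambda)+\sum_{t=1}^n\Omega_t . \tag{8}
$$

**Tuning.** Let $\lambda^\star$ attain the minimum defining $R_n^\star$. Since $\Gamma_n$ is non-increasing, for any $\Delta>0$ the choice $\lambda=\lambda^\star\vee\Delta$ gives
$$
\lambda+\Gamma_n(\lambda)+\Delta^2/\lambda\le R_n^\star+2\Delta . \tag{9}
$$

## B Proofs of Section 2

### B.1 Proof of Proposition 1

Let $\lambda>0$ solve $\lambda=\Gamma_n(\lambda)$.

Suppose first that $\lambda<3$, so that $R_n^\star\le3+\Gamma_n(3)\le6$. Take $x_1$ with $k(x_1,x_1)=1$, and set $y_1=-\operatorname{sign}\hat y_1$. Let $f=y_1\phi_1$ and give the labels $f(x_t)$ afterwards. The regret is at least $1$.

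Suppose now that $\lambda\ge3$, so that $R_n^\star\le2\lambda$. Take inputs attaining $\Gamma_n(\lambda)$. Let $h_t$ minimize $L_t$ on $\mathcal H$, and put $z_t=h_{t-1}(x_t)$. Let $T$ be the first time at which $\|h_T\|>1/2$, or $T=n$ if there is none. Choose $y_t=\operatorname{sign}(z_t-\hat y_t)$ for $t\le T$, and $y_t=h_T(x_t)$ afterwards.

For $t\le T$ we have $|z_t|\le1/2$, so $(y_t-\hat y_t)^2\ge(y_t-z_t)^2\ge1/4$. The step $h_t-h_{t-1}=(y_t-z_t)A_t^{-1}\phi_t$ has norm at most $1/2$, so $\|h_T\|\le1$. Applying (6) in the whole space,
$$
R_n(h_T)\ge\sum_{t\le T}(y_t-z_t)^2-L_T(h_T)+\lambda\|h_T\|^2\ge\frac14\sum_{t\le T}\frac{\bar q_t}{1+\bar q_t}+\lambda\|h_T\|^2 .
$$
If $\|h_T\|>1/2$, this is at least $\lambda/4$. Otherwise $T=n$, and since $\bar q_t\le1/3$ it is at least $\frac3{16}\Gamma_n(\lambda)$. In both cases it is at least $\frac3{32}R_n^\star\ge R_n^\star/11$. ∎

### B.2 Proof of Lemma 2

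We use the classical maximal volume argument. Choose $u_1,\dots,u_{2m}$ maximizing the determinant of their kernel matrix $K$. This determinant is positive because $\dim\mathcal H=\infty$.

Let $a_i$ be the distance from $\phi(u_i)$ to the span of the other sections, so that $(K^{-1})_{ii}=a_i^{-2}$. Choose $i$ minimizing $a_i$, put $a=a_i$, and let $\mathcal H_0$ be the corresponding span. Replacing $u_i$ by any $x$ cannot increase the determinant. Hence $\|(I-P_0)\phi(x)\|\le a$ for all $x$.

The minimal interpolant of $\xi\in\{\pm1\}^{2m}$ has squared norm $\xi^\top K^{-1}\xi$. The average of this quantity is $\operatorname{Tr}K^{-1}\le2m/a^2$. So at least $2^{2m-1}$ sign vectors have an interpolant of squared norm at most $4m/a^2$.

Since $\sum_{j<m}\binom{2m}j<2^{2m-1}$, the Sauer–Shelah lemma gives $m$ coordinates on which these vectors realize every sign pattern. By convexity, $\varepsilon_m\ge a/(2\sqrt m)$.

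For (2), split the trace of $C_nA_n^{-1}$ over $\mathcal H_0$ and $\mathcal H_0^\perp$. Bound the operator by $I$ on the first space and by $C_n/\lambda$ on the second. ∎

### B.3 Proof of Proposition 3

Take $m+1$ points $u_i$ shattered at scale $\varepsilon_{m+1}$, and let $\dim V\le m$. Some $\nu\ne0$ satisfies $\sum_i\nu_ig(u_i)=0$ for all $g\in V$. Choose $\|f\|\le1$ with $f(u_i)=\varepsilon_{m+1}\operatorname{sign}\nu_i$. For every $g\in V$,
$$
\varepsilon_{m+1}\|\nu\|_1=\sum_i\nu_i(f-g)(u_i)\le\|\nu\|_1\|f-g\|_\infty .
$$
This proves the first inequality.

Let $a=1\wedge2\sqrt m\,\varepsilon_m$, so that $a\ge\varepsilon_m$. Approximating $f$ by $P_0f$ gives $w_{3m}\le a$. It remains to prove the bound involving $D$, for $D<\infty$.

Given $\eta>0$, choose an orthogonal projection $\Pi$ of finite rank, with range in $\mathcal H_0^\perp$, such that $\|(I-P_0-\Pi)\phi(x)\|\le\eta$ for all $x$. Let $B$ be the convex hull of $\pm\Pi\phi(\mathcal X)$. By Dudley's inequality [18, Ch. 8], its Gaussian width is at most
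$$
C\int_0^a\sqrt{\log2+D\log(9/u)}\,du\le C'a\sqrt{D\log(9/a)} .
$$
The $M^*$ bound [18, Thm. 9.4.2] states that every bounded set has a section of codimension at most $m$ whose diameter is at most $C/\sqrt m$ times the Gaussian width of the set. Thus there is $V_1\subset\operatorname{ran}\Pi$ with $\dim V_1\le m$ such that all points of $B\cap V_1^\perp$ have norm at most
$$
b:=C\varepsilon_m\sqrt{D\log(9/\varepsilon_m)} .
$$

Let $V=\mathcal H_0+V_1$ and $\|f\|\le1$. By the Hahn–Banach theorem, $\inf_{g\in V}\|f-g\|_\infty=\int f\,d\nu$ for a signed measure $\nu$ of total variation at most $1$ that annihilates $V$. The vector $u=\int\phi\,d\nu$ is orthogonal to $V$. So $P_0u=0$ and $\Pi u\in B\cap V_1^\perp$. Hence $\int f\,d\nu\le\|u\|\le b+\eta$. Letting $\eta\to0$ concludes the proof. ∎

## C Proof of Theorem 4 (fixed subspaces)

### C.1 Lower bound

The first term comes from Proposition 1. For the second, fix $\lambda$, a subspace $V$ of dimension at most $m$, and $0<\delta<w_m/2$. Choose $f$ with $\|f\|\le1/2$ at uniform distance at least $\delta$ from $V$.

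Always give the label $y_t=\operatorname{sign}(f(x_t)-\hat y_t)$. Since $|f|\le1/2$, round $t$ contributes to $R_n(f)$ the amount
$$
2(y_t-f(x_t))(f(x_t)-\hat y_t)+(f(x_t)-\hat y_t)^2\ \ge\ e_t:=|f(x_t)-\hat y_t| .
$$
Group the rounds in pairs $(t,t+1)$. The minimizer of $L_{t-1}$ on $V$ differs from $f$ by at least $\delta$ at some point $x$. Set $x_t=x_{t+1}=x$, so that $|f(x)-z_t|\ge\delta$.

We claim that $e_t+e_{t+1}\ge\delta/10$. We may assume $e_t\le\delta/2\le1/4$. Then $|\hat y_t|\le3/4$. By (5), $q_t|\hat y_t|=|z_t-\hat y_t|\ge\delta/2$, so $q_t\ge2\delta/3$. Because the input is repeated, $\hat y_{t+1}=(z_t+q_ty_t)/(1+2q_t)$. Hence
$$
e_t+e_{t+1}\ge|\hat y_{t+1}-\hat y_t|=\frac{q_t}{1+2q_t}\,|y_t-\hat y_t|\ge\frac{2\delta}5\cdot\frac14 .
$$
It follows that $R_n(f)\ge\lfloor n/2\rfloor\delta/10\ge n\delta/30$. Let $\delta\uparrow w_m/2$. ∎

### C.2 Upper bound

**Part 1. Fractional designs.** Let $\lambda\ge1$. For a finitely supported probability measure $\rho$, put $\Sigma_\rho=\int\phi\otimes\phi\,d\rho$. We claim that
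$$
\log\det(I+n\Sigma_\rho/\lambda)\le\tfrac52\Gamma_n(\lambda). \tag{10}
$$
Choose $x_1,\dots,x_n$ greedily, with $x_t$ maximizing $\bar q_t$. Let $q=\max_x\langle\phi(x),A_n^{-1}\phi(x)\rangle$. Then $q\le\bar q_t\le1$ for all $t$, so $nq\log2\le\Gamma_n(\lambda)$. Monotonicity and concavity of $\log\det$ give
$$
\log\det\Big(I+\frac{n\Sigma_\rho}\lambda\Big)\le\log\det\frac{A_n+n\Sigma_\rho}\lambda\le\log\det\frac{A_n}\lambda+n\operatorname{Tr}(A_n^{-1}\Sigma_\rho)\le\Gamma_n(\lambda)+nq .
$$
This proves (10).

**Part 2. Choice of the penalty.** Let $\delta>w_m$. Choose linearly independent functions $\psi=(\psi_1,\dots,\psi_m)$ in $\mathcal H$ whose span approximates every $f$ of the unit ball within $\delta$ in uniform norm. The set
$$
\Theta=\{\theta\in\mathbb R^m:\ \|f-\theta^\top\psi\|_\infty\le\delta\text{ for some }\|f\|\le1\}
$$
is bounded and contains a neighborhood of $0$. Take $\alpha>0$ with $\alpha\|\theta\|^2\le\lambda$ on $\Theta$. Define the compact convex sets
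$$
\mathcal Q=\{Q\succeq\alpha I:\ \theta^\top Q\theta\le3\lambda\ \text{ on }\Theta\},\qquad
\mathcal B=n\operatorname{conv}\{\psi(x)\psi(x)^\top:x\in\mathcal X\}.
$$
The function $F(Q,B)=\log\det(Q+B)-\log\det Q$ is concave in $B$. It is convex in $Q$, because its second derivative in a symmetric direction $U$ is
$$
\operatorname{Tr}\big[(Q^{-1}U)^2\big]-\operatorname{Tr}\big[((Q+B)^{-1}U)^2\big]\ge0 .
$$

Fix $B=n\int\psi\psi^\top d\rho\in\mathcal B$, with $\rho$ finitely supported. Let $J:\mathcal H\to L^2(\rho)$ be the restriction map, and let $\Psi:\mathbb R^m\to L^2(\rho)$ send $\theta$ to $\theta^\top\psi$. Thus $B=n\Psi^*\Psi$ and $\Sigma_\rho=J^*J$. Put $N=JJ^*+\delta^2I$. For $\theta\in\Theta$,
$$
\langle\Psi\theta,N^{-1}\Psi\theta\rangle=\min_{f\in\mathcal H}\big\{\|f\|^2+\delta^{-2}\|Jf-\Psi\theta\|^2_{L^2(\rho)}\big\}\le2 .
$$
Hence $Q_\rho=\lambda\Psi^*N^{-1}\Psi+\alpha I$ belongs to $\mathcal Q$.

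For $Z=N^{-1/2}\Psi$ we have $Z(\lambda Z^*Z+\alpha I)^{-1}Z^*\preceq I/\lambda$. This means that $\Psi Q_\rho^{-1}\Psi^*\preceq N/\lambda$. The left side has rank at most $m$. Writing $\kappa_1\ge\kappa_2\ge\dots$ for the eigenvalues of $\Sigma_\rho$ and using (10), we obtain
$$
F(Q_\rho,B)=\log\det(I+n\Psi Q_\rho^{-1}\Psi^*)\le\sum_{j\le m}\log\Big(1+\frac{n(\kappa_j+\delta^2)}\lambda\Big)\le\tfrac52\Gamma_n(\lambda)+\frac{mn\delta^2}\lambda .
$$
By the minimax theorem, a single $Q\in\mathcal Q$ satisfies this bound on $F(Q,B)$ for all $B\in\mathcal B$.

Run AWV with regularization $1$ on the features $g=Q^{-1/2}\psi$. By (8) without projection, its regret against $\theta^\top\psi$ is at most
$$
\theta^\top Q\theta+F\Big(Q,\sum_t\psi(x_t)\psi(x_t)^\top\Big).
$$
Replacing a function of the unit ball by its approximant changes the loss by at most $4\delta+\delta^2$ per round. The worst-case regret is therefore at most
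$$
3\lambda+\tfrac52\Gamma_n(\lambda)+mn\delta^2/\lambda+4n\delta+n\delta^2 .
$$
For $\lambda=\lambda^\star\vee n\delta$ and $m\le n$, this is at most $3R_n^\star+8n\delta+n\delta^2$.

**Part 3. Realization as PKAWV.** We use a Naimark-type dilation. Let $G$ be the Gram matrix of $g_1,\dots,g_m$ in $\mathcal H$, and take $\lambda'>0$ with $\lambda'G\preceq I$.

Given $\eta>0$, choose orthonormal functions $u=(u_1,\dots,u_m)$ orthogonal to all the $g_i$ and to a finite $\eta$-net of $\phi(\mathcal X)$. This is possible because $\dim\mathcal H=\infty$, and it ensures $\|u_i\|_\infty\le\eta$. The functions
$$
\tilde g=g+(I/\lambda'-G)^{1/2}u
$$
have Gram matrix $I/\lambda'$. So PKAWV with parameter $\lambda'$ on their span is exactly AWV with regularization $1$ on the features $\tilde g$.

As $\eta\to0$, the features $\tilde g$ converge uniformly to $g$. By (5), the predictions converge uniformly over data sequences of length $n$. Thus $\mathcal R^{\rm fix}_{n,m}\le3R_n^\star+8n\delta+n\delta^2$. Letting $\delta\downarrow w_m\le1$ concludes the proof. ∎

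## D Proofs of Section 3.2 (data-adaptive subspaces)

### D.1 Proof of Theorem 5

Let $a^2=4m\varepsilon_m^2$, so that $a^2\le\mu$.

**Part 1. Dimension.** The added eigenvectors can be taken orthonormal, and they are orthogonal to $\mathcal H_0$. Taking $g=0$ in the definition of $T_{t,G}$ shows that each of them satisfies $\sum_{s\le n}e(x_s)^2>\mu$. By Bessel's inequality and Lemma 2, these sums add up to at most $na^2=m\mu$. So at most $m$ vectors are added.

**Part 2. One enlargement.** For $h\in G^\perp$, define
$$
\Lambda_{t,G}(h)=\min_{g\in G}\Big\{\sum_{s\le t}\big(y_s-(g+h)(x_s)\big)^2+\lambda\|g\|^2\Big\},\qquad Z(t,G)=\inf_{h\in G^\perp}\Lambda_{t,G}(h).
$$
The potential $Z$ is the best loss when only the component in $G$ is penalized. It is non-decreasing in $t$. Moreover $Z(0,\mathcal H_0)=0$ and $Z(n,\mathcal H)=\min_{\mathcal H}L_n\le n$.

Fix $t\le n$. Write $G=\tilde{\mathcal H}_t$, $G'=\tilde{\mathcal H}_{t+1}=G\oplus E$ and $T=T_{t,G}$. For $t=n$, this means $E=G^\perp$. For some $b\in G^\perp$,
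$$
\Lambda_{t,G}(h)=\min_GL_t-2\langle b,h\rangle+\langle h,Th\rangle .
$$
Since $\Lambda_{t,G}\ge0$, the vector $b$ is orthogonal to $\ker T$. Let $\theta_i$ be the positive eigenvalues of $T$ on $E$, and let $b_i$ be the coordinates of $b$ along corresponding orthonormal eigenvectors.

The operator $T$ leaves $E$ invariant. So for $e\in E$ and $h\in G'^\perp$,
$$
\Lambda_{t,G}(e+h)=\Lambda_{t,G}(h)-2\langle b,e\rangle+\langle e,Te\rangle .
$$
Minimizing over $e$, with and without the penalty $\lambda\|e\|^2$, gives
$$
\Lambda_{t,G'}(h)=\Lambda_{t,G}(h)-\sum_i\frac{b_i^2}{\theta_i+\lambda},\qquad
\min_{e\in E}\Lambda_{t,G}(e+h)=\Lambda_{t,G}(h)-\sum_i\frac{b_i^2}{\theta_i}.
$$
The first identity shows that $T_{t,G'}$ is the restriction of $T$ to $G'^\perp$. Thus $T_{t,G'}\preceq\mu I$. Evaluating it at $h=0$, and comparing the infima of the two identities over $h$, we also get
$$
\Omega_t=\sum_i\frac{b_i^2}{\theta_i+\lambda},\qquad Z(t,G')-Z(t,G)=\sum_i\frac\lambda{\theta_i}\cdot\frac{b_i^2}{\theta_i+\lambda}. \tag{11}
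$$

**Part 3. The eigenvalues are at most $5\mu$.** We have $T_{t-1,G}\preceq\mu I$, by Part 2 if $t>1$ and trivially if $t=1$. Let $h\in G^\perp$ be a unit vector, and let $g$ attain the minimum defining $\langle h,T_{t-1,G}h\rangle$.

Then $|g(x_t)|\le\|g\|\le\sqrt{\mu/\lambda}\le\sqrt\mu$. Since $h\perp\mathcal H_0$, we also have $|h(x_t)|\le a\le\sqrt\mu$. Using the same $g$ at time $t$ gives $\langle h,Th\rangle\le\mu+4\mu$.

**Conclusion of the proof.** By (11) and Part 3,
$$
\Omega_t\le\frac{5\mu}\lambda\Big(Z(t,\tilde{\mathcal H}_{t+1})-Z(t-1,\tilde{\mathcal H}_t)\Big).
$$
Summing gives $\sum_t\Omega_t\le5\mu n/\lambda=20n^2\varepsilon_m^2/\lambda$. Apply (8), and then (9) with $\Delta=\sqrt{20}\,n\varepsilon_m$. ∎

### D.2 Proof of Theorem 6

We need a bounded random vector that lies in a given subspace, has large norm and has small covariance. We obtain it by projecting a Gaussian vector onto a section of the cube, a device due to Rothvoss [16].

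**Lemma 13.** *Let $E\subset\mathbb R^M$ be a subspace of codimension at most $m<M$. There is a random vector $\nu\in E\cap[-1,1]^M$ such that $\mathbb E\|\nu\|^2\ge(M-m)^2/(4M)$ and $\mathbb E\langle v,\nu\rangle^2\le\|v\|^2$ for all $v\in\mathbb R^M$.*

*Proof.* Let $\xi$ be a standard Gaussian vector, and let $\nu$ be its nearest point in the polytope $E\cap[-1,1]^M$. The map $\xi\mapsto\nu$ is odd and $1$-Lipschitz. The covariance bound follows from the Gaussian Poincaré inequality.

This map is also piecewise affine. Almost everywhere, its Jacobian is the orthogonal projection onto the direction space of the smallest face containing $\nu$. That face has dimension at least
$$
M-m-\#\{i:|\nu_i|=1\}\ge M-m-\|\nu\|^2 .
$$
Put $b=\mathbb E\|\nu\|^2\le M$. Gaussian integration by parts and the Cauchy–Schwarz inequality give $M-m-b\le\mathbb E\langle\xi,\nu\rangle\le\sqrt{Mb}$. Hence $M-m\le2\sqrt{Mb}$. ∎

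Let $u_1,\dots,u_M$ be shattered at scale $\varepsilon=\varepsilon_M$, and let the inputs cycle through these points. There are $N=\lfloor n/M\rfloor\ge2$ complete passes.

Any rule now determines $\lambda$ and all the subspaces. Let $\mathcal R$ be its worst-case regret. By (5), $\hat y_t=\sum_{s<t}W_{ts}y_s$ for a matrix $W$ that does not depend on the labels. We use two label distributions.

**Independent signs.** With independent uniform signs as labels, $\mathbb ER_n(0)=\sum_t\sum_{s<t}W_{ts}^2$. Therefore
$$
\sum_t\sum_{s<t}W_{ts}^2\le\mathcal R. \tag{12}
$$

**Labels orthogonal to the subspace.** Apply Lemma 13 to
$$
E=\Big\{\nu:\ \sum_i\nu_ig(u_i)=0\text{ for all }g\in\tilde{\mathcal H}_n\Big\}.
$$
In passes $2,\dots,N$, give $u_i$ the label $\nu_i$. In all other rounds, give the label $0$.

A completed pass contributes zero to the sum $\sum_sy_sP_t\phi_s$ in (5). So only the labels of the current pass contribute to $\hat y_t$, and each coordinate of $\nu$ appears among them at most once. Lemma 13 gives $\mathbb E\hat y_t^2\le\sum_{s<t}W_{ts}^2$.

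In the first pass, $\hat y_t=0$. Afterwards $q_t\le1$, because $x_t$ has already been seen. By (12), it follows that $\mathbb E\sum_tq_t\hat y_t^2\le\mathcal R$.

The label vector is orthogonal to $(g(x_t))_{t\le n}$ for every $g\in\tilde{\mathcal H}_n$. Hence $\min_{\mathcal H}L_n+\Omega_n=\min_{\tilde{\mathcal H}_n}L_n=\sum_ty_t^2$. Equation (7) then yields
$$
\mathbb E\sum_t(y_t-\hat y_t)^2\ge\mathbb E\sum_ty_t^2-\mathcal R .
$$

Choose $f$ in the unit ball with $f(u_i)=\varepsilon\nu_i/3$. Using $\varepsilon\le1$ and $N-1\ge(N+1)/3$,
$$
\sum_t\Big(y_t^2-(y_t-f(x_t))^2\Big)\ge\Big(\frac{2(N-1)\varepsilon}3-\frac{(N+1)\varepsilon^2}9\Big)\|\nu\|^2\ge\frac{n\varepsilon}{9M}\|\nu\|^2 .
$$
Adding the last two displays in expectation gives
$$
\mathcal R\ge\mathbb ER_n(f)\ge\frac{n\varepsilon}{36}\Big(1-\frac mM\Big)^2-\mathcal R ,
$$
which is the claim. ∎

## E Proofs of Section 3.3 (Nyström projection)

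### E.1 Proof of Theorem 8 (i)

Let $t_1<\dots<t_J=n$ consist of $n$ and the times $t<n$ at which $\tilde{\mathcal H}_{t+1}\ne\tilde{\mathcal H}_t$. Then $J\le m+1<2^\ell$. Put $Q_j=P_{t_j}$ and $Q_{J+1}=I$.

Let $g_j$ minimize $L_{t_j}$ on $\operatorname{ran}Q_j$. Denote the minimal value by $V_j\le n$ and the residual vector by $r_j\in\mathbb R^n$. Set $r_0=0$. For $1\le i<j\le J+1$, (4) gives
$$
\Delta_{ij}:=V_i-\min_{\operatorname{ran}Q_j}L_{t_i}\le\frac{\|(Q_j-Q_i)S^*r_i\|^2}\lambda .
$$
Define
$$
X=\max_{1\le i_1<\dots<i_{p+1}\le J+1}\ \sum_{b=1}^p\|(Q_{i_{b+1}}-Q_{i_b})S^*r_{i_b}\|^2,\qquad
Y=\max_{0\le i_0<\dots<i_p\le J}\ \sum_{b=1}^p\|r_{i_b}-r_{i_{b-1}}\|^2,
$$
where $p$ also varies. Then $\sum_t\Omega_t=\sum_j\Delta_{j,j+1}\le X/\lambda$. We bound each of $X$ and $Y$ in terms of the other.

**Part 1. $X\le\ell^2\mu Y$.** Relabel a maximizing chain for $X$ as $1,\dots,p+1$. For $b\le p$ and $0\le h\le\ell$, let $b_h=2^h\lfloor b/2^h\rfloor$. Then
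$$
r_b=\sum_{h=0}^{\ell-1}(r_{b_h}-r_{b_{h+1}}).
$$
Fix $h$. The corresponding term vanishes unless $a=b_h$ is an odd multiple of $2^h$. In that case it equals $v_a:=r_a-r_{a-2^h}$, which is supported on the rounds up to $t_a$.

The projections $Q_{b+1}-Q_b$ with $b\ge a$ are mutually orthogonal, and their sum is at most $I-Q_a$. By (3),
$$
\sum_{b:\,b_h=a}\|(Q_{b+1}-Q_b)S^*v_a\|^2\le\|(I-Q_a)S^*v_a\|^2\le\mu\|v_a\|^2 .
$$
The sum of the right side over $a$ is at most $\mu Y$. The triangle inequality over the $\ell$ values of $h$ gives $\sqrt X\le\ell\sqrt{\mu Y}$.

**Part 2. $Y\le2n+4X/\lambda$.** Let $1\le i<j\le J$, and let $g'$ minimize $L_{t_i}$ on $\operatorname{ran}Q_j$. By (4),
$$
\|g_i-g'\|^2_{A_{t_i}}=\Delta_{ij},\qquad\|g_j-g'\|_{A_{t_i}}^2=L_{t_i}(g_j)-V_i+\Delta_{ij}.
$$
The coordinates of $r_j-r_i$ up to $t_i$ have squared norm at most $\|g_j-g_i\|^2_{A_{t_i}}$. This is at most twice the sum of the two quantities above. The remaining coordinates have squared norm $V_j-L_{t_i}(g_j)\ge0$. Therefore
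$$
\|r_j-r_i\|^2\le2(V_j-V_i)+4\Delta_{ij}.
$$
We also have $\|r_j-r_0\|^2\le V_j$. Summing along a chain proves the claim.

**Conclusion of the proof.** Since $4\ell^2\mu/\lambda\le1/2$, the two parts give $X\le2\ell^2\mu n+X/2$. Hence $X\le4\ell^2\mu n$, and (8) concludes. ∎

### E.2 Proof of Theorem 8 (ii)

Write $n=m(N+1)$ with $N\ge1\vee\mu$. The data consist of $m$ blocks. Block $j$ starts with the input $\sqrt{\mu/N}\,e_j$, which has label $0$ and enters the dictionary. It continues with $N$ copies of
$$
v_j=\frac1\pi\sqrt{\frac\mu N}\sum_{i=j+1}^m\frac{e_i}{i-j},
$$
each with label $1$. All these inputs lie in the unit ball.

During block $b$, we have $(I-P_t)C_t(I-P_t)\preceq\mu\pi^{-2}HH^\top$, where $H=(1/(i-j))_{i>b\ge j}$. Up to the order of its columns, $H$ is a section of the Hilbert matrix. Hilbert's inequality gives $\|H\|\le\pi$, so (3) holds.

The vector $v_j$ is orthogonal to the current dictionary. So PKAWV predicts $0$ whenever the label is $1$, and its loss is at least $\sum_ty_t^2$.

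Let $h_i=\sum_{j\le i}1/j$, and note that $h_m\le\ell$. The matrix $(\mathbf 1_{i>j}/(i-j))$ has row and column sums at most $h_m$. Thus $\|C_n\|\le\mu+\mu\ell^2/\pi^2\le\lambda$. Put
$$
u=\sum_ty_tx_t=\frac{\sqrt{N\mu}}\pi\sum_{i=1}^mh_{i-1}e_i,\qquad f=\frac u{2\lambda}.
$$
Then
$$
R_n(f)-\lambda\|f\|^2\ge2\langle f,u\rangle-2\lambda\|f\|^2=\frac{\|u\|^2}{2\lambda}\ge c\,\ell^2\frac{n\mu}\lambda .
$$
Finally, $\log\det(I+K_{nn}/\lambda)\le\operatorname{Tr}(C_n)/\lambda\le2m\mu/\lambda$. For large $N$, this is at most half of the previous bound. ∎

### E.3 Proof of Corollary 9

By (2), $d_{\rm eff}(\mu)\le3m$, which bounds the size of the dictionary. The dimension never exceeds $n$, so we may apply Theorem 8 with $\ell=\lfloor\log_2(n+1)\rfloor+1$.

If $8\ell\varepsilon\le1$, then $\Delta=4\ell n\varepsilon$ satisfies $\Delta\ge8\ell^2\mu$ and $\Delta^2=4\ell^2n\mu$. By (9), the regret is at most $R_n^\star+8\ell n\varepsilon$.

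Otherwise take $\lambda=n$. By (5), $|\hat y_t|\le1$, so the regret is at most $4n\le32\ell n\varepsilon$. ∎

## F Proofs of Section 4 (explicit rates)

**Lemma 14.** *A kernel has capacity $\gamma$ if and only if $\varepsilon_m\lesssim m^{-1/(2\gamma)}$. In that case $R_n^\star\lesssim n^{\gamma/(1+\gamma)}$. If $\varepsilon_m\gtrsim m^{-1/(2\gamma)}$, then $R_n^\star\gtrsim n^{\gamma/(1+\gamma)}$.*

*Proof.* Let $K$ be the kernel matrix of $m$ points shattered at scale $\varepsilon_m$. It is invertible, and $\varepsilon_m^2\xi^\top K^{-1}\xi\le1$ for every sign vector $\xi$. Averaging gives $\operatorname{Tr}K^{-1}\le\varepsilon_m^{-2}$. If each point is repeated $N$ times, then
$$
d_{\rm eff}(\lambda)\ge m-\frac{\lambda}{N\varepsilon_m^2}. \tag{13}
$$
Assume capacity $\gamma$, and take $N=1$ and $\lambda=m\varepsilon_m^2/2$. Then $m/2\le c_0(2/\varepsilon_m^2)^\gamma$, which is the required bound on $\varepsilon_m$. For the converse, use (2) with $m=\lceil(n/\lambda)^\gamma\rceil$ when $\lambda\le n$, and $d_{\rm eff}(\lambda)\le n/\lambda$ otherwise.

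Under the capacity condition,
$$
\log\det(I+K_{nn}/\lambda)=\int_\lambda^\infty d_{\rm eff}(u)\frac{du}u\le\frac{c_0}\gamma\Big(\frac n\lambda\Big)^\gamma .
$$
The choice $\lambda=n^{\gamma/(1+\gamma)}$ gives the upper bound on $R_n^\star$.

Finally, for $m\le n$, (13) with $N=\lfloor n/m\rfloor$ gives $\Gamma_n(\lambda)\ge m/2$ whenever $\lambda\le n\varepsilon_m^2/4$. So $R_n^\star\ge\frac m2\wedge\frac{n\varepsilon_m^2}4$. Take $m=\lceil n^{\gamma/(1+\gamma)}\rceil$. ∎

### F.1 Proof of Corollary 10

The upper bounds follow from Lemma 14, Proposition 3 and Theorems 4 and 5. For $m<3$, use Theorem 4 with $w_m\le1$.

For the lower bounds, write $\ell^2(\mathbb N)=\bigoplus_{j\ge0}E_j$ with $\dim E_j=2^j$. Split each $E_j$ into orthogonal blocks of dimension $D_j=2^j\wedge D$. In every block of $E_j$, take the centered sphere of radius
$$
a_j=2^{j(1-1/\gamma)/2}.
$$
Let $\mathcal X$ be the union of all these spheres and $\{0\}$, with the linear kernel. This set is compact, and $\max_xk(x,x)=1$.

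*Capacity.* Splitting the trace as in Lemma 2 gives $d_{\rm eff}(\lambda)\le2^j+na_j^2/\lambda$ for every $j$. If $u=n/\lambda\ge1$, choose $2^j\in[u^\gamma,2u^\gamma)$ to obtain $d_{\rm eff}(\lambda)\le3u^\gamma$. If $u<1$, then $d_{\rm eff}(\lambda)\le u\le u^\gamma$.

*Metric dimension.* For finite $D\ge4\gamma/(1-\gamma)$ we have $2^ja_j^D\le2^{-j}$. The covering number at radius $\eta$ is therefore at most
$$
1+\sum_{j:\,a_j>\eta}2^j(3a_j/\eta)^D\le1+2(3/\eta)^D\le(9/\eta)^D .
$$

Now choose $j$ with $m<2^j\le2m$.

*Shattering.* The set $\mathcal X$ contains $2^j$ orthogonal points of norm $a_j$. Hence $\varepsilon_m\ge a_j2^{-j/2}\ge(2m)^{-1/(2\gamma)}$.

*Width.* Given $V$ of dimension at most $m$, take a unit vector $f\in E_j$ orthogonal to $V$. For every $g\in V$, the component of $f-g$ in $E_j$ has norm at least $1$. Its component in one of the $2^j/D_j$ blocks thus has norm at least $\sqrt{D_j/2^j}$. Therefore
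$$
w_m\ge a_j\sqrt{D_j/2^j}\ge\sqrt{m\wedge D}\,(2m)^{-1/(2\gamma)} .
$$

We conclude with Proposition 1, Lemma 14, Theorem 4, and Theorem 6 with $M=2m$. ∎

### F.2 Proof of Corollary 11

For $\beta>d/2$, the unit ball of $H^\beta([0,1]^d)$ has Kolmogorov $m$-width $O(m^{-\beta/d})$ in $C([0,1]^d)$ ([13]; see [14] for general $d$). Since $H^\beta$ is dense in $C([0,1]^d)$, perturbing a basis moves the subspace into $\mathcal H$ at arbitrarily small cost. So $\varepsilon_{m+1}\le w_m\lesssim m^{-\beta/d}$.

Conversely, consider a sum of $m$ disjoint smooth bumps of width $\asymp m^{-1/d}$, with heights in $[-1,1]$. Its $H^j$ norm is $\lesssim m^{j/d}$ for each integer $j\ge0$. By interpolation, its $H^\beta$ norm is $\lesssim m^{\beta/d}$.

Hence $\varepsilon_m\asymp w_m\asymp m^{-1/(2\gamma)}$. Apply Lemma 14, Proposition 1 and Theorems 4 and 6. ∎

### F.3 Proof of Corollary 12

Let $N_p=\binom{p+d}d$, and let $p$ be the largest integer with $N_p\le m$. Then $p\sim a\log n/\log\log n$, so $p!=n^{a+o(1)}$.

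**Upper bounds.** For the Taylor subspace of degree $p$, [1, Lemmas 11 and 13] give
$$
\|(I-P)\phi(x)\|^2\le\frac{(r/\sigma)^{2p+2}}{(p+1)!}=n^{-a+o(1)} .
$$
For a fixed subspace, only $\Omega_n$ can be nonzero. By (4), $\Omega_n\le n^{2-a+o(1)}/\lambda$. Equations (8) and (9) then bound the regret by $R_n^\star+n^{1-a/2+o(1)}$.

**Lower bound.** Below, the constants $b_1,b_2,b_3$ depend only on $d,r,\sigma$. Let $j=p+1$, and consider the $N_j$ points $r\alpha/j$ with $\alpha\in\mathbb N_0^d$ and $|\alpha|\le j$. Put $\xi_i=jx^{(i)}/r$, $\xi_0=j-\sum_{i\ge1}\xi_i$ and $\alpha_0=j-|\alpha|$.

The Lagrange polynomial of the point $r\alpha/j$ is $\prod_{i=0}^d\binom{\xi_i}{\alpha_i}$. It is a product of $j$ affine factors divided by $\prod_i\alpha_i!$. The absolute values of its coefficients therefore sum to at most $(b_1j)^j/\prod_i\alpha_i!$. Summing over $\alpha$ gives at most $(b_1j)^j(d+1)^j/j!\le b_2^j$.

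Each function $x^\alpha e^{-\|x\|^2/(2\sigma^2)}$ with $|\alpha|\le j$ has RKHS norm at most $(1\vee\sigma)^j\sqrt{j!}$ [1, Lemma 11]. The Gaussian factor is bounded below on the ball. So any values in $[-1,1]$ at these points have an interpolant of norm at most $b_3^j\sqrt{j!}$. Hence
$$
\varepsilon_{m+1}\ge\varepsilon_{N_j}\ge n^{-a/2-o(1)} .
$$
Since $m=n^{o(1)}$, Theorem 6 with $M=m+1$ gives $\mathcal R^{\rm bef}_{n,m}\ge n^{1-a/2-o(1)}$. ∎
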